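# A Classification of Free Lunches for Anonymous, Responsive Solution Concepts in Pass/Fail Coevolution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Service and Tauritz showed that maximization over all test cases has a free lunch, and asked which other solution concepts do. We study this question for algorithms that return one candidate by the Bayes rule, with performance averaged uniformly over all interaction functions. We assume that the concept is *anonymous* (names of candidates do not matter) and *responsive* (a better outcome never hurts a candidate relative to a rival).

For pass/fail outcomes we classify these concepts completely. With $n\ge3$ candidates and $t\ge2$ tests, exactly $n$ of the concepts that always have a solution lack a free lunch. Each of them is solved by any $n-1$ evaluations. For arbitrary finite outcome sets and the same range of $n$ and $t$, a condition on a single interaction function gives a free lunch at every budget from $3$ to $nt-2$.

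For maximization over all test cases with $n\ge3$ and $t\ge2$, we find exactly which budgets admit a free lunch. On square instances with a fixed outcome set, we also find the asymptotically optimal success probability at every budget.

## Categories and Subject Descriptors

G.1.6 [**Numerical Analysis**]: Optimization; F.2 [**Analysis of Algorithms and Problem Complexity**]

## General Terms

Theory

## Keywords

No Free Lunch, Test-Based Coevolution, Solution Concept, Bayes Rule

## 1. INTRODUCTION

In black-box optimization, no search algorithm beats another on average over all objective functions [13]. Coevolution differs because one evaluation reveals only part of a candidate's quality. The choice of evaluations can then matter even on average [14].

Service and Tauritz [11] proposed to study such free lunches according to the solution concept sought. Their main theorem gives one for maximization over all test cases. They left open whether all classes of candidate solution/test case coevolution have free lunches, and which properties of a concept decide the matter.

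Our main contribution answers both questions for anonymous, responsive concepts with pass/fail outcomes, under Bayes selection of a single candidate and uniform averaging. Theorem 6.2 gives a necessary and sufficient condition for every number of candidates and tests. There are exceptions to the free lunch, and Corollary 6.3 lists those that always have a solution. For larger outcome sets, Theorem 6.1 gives sufficient conditions that cover the standard test-based concepts at once.

We also sharpen the theorem of [11] on its own concept. Its proof uses $m$ candidates, $m$ tests, $m$ evaluations and two outcomes. Theorem 6.4 decides every budget and every finite outcome set, given at least three candidates and two tests. Theorem 6.5 measures the free lunch. In the setting of [11], the success probabilities of the two heuristics compared there have a ratio tending to $1$, whereas the largest possible ratio is $(1/3+o(1))m$.

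Section 2 reviews earlier work. Sections 3 and 4 describe solution concepts and their relation to weak preference. Section 5 sets up the model and three lemmas. Section 6 contains the theorems, and Section 7 discusses what remains open.

## 2. NO-FREE-LUNCH BACKGROUND

### 2.1 The First Coevolutionary Free Lunches

Wolpert and Macready [14] split an algorithm into a search heuristic, which chooses evaluations, and a selection function, which names a champion. They showed that heuristics differ in the expected worst-case outcome of the champion, even under Bayes optimal selection.

Service and Tauritz [11] combined this model with Ficici's weak preference relation [2]. Their Theorem 6.1 asserts that, for maximization over all test cases with Bayes selection, some two heuristics differ at some budget. The proof compares running all candidates on one test with running one candidate on all tests.

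### 2.2 Later Work

Free lunches were subsequently found in Pareto coevolution [12]. Service [10] studied their existence through a property of solution concepts called bias. Popovici, Winston and Bucci [8] examined optimal selection functions. Popovici and Winston [7] gave generic conditions for free lunches and derived optimal algorithms for worst-case optimization. Popovici [6] connected the subject with supervised learning. Lehre and Lin [4] proved a No-Free-Lunch theorem for Nash equilibria in a different query model. To our knowledge, this literature contains neither the explicit classification nor the bounds proved here.

Three ingredients come from other fields. Our axioms are modeled on those of May [5]. The gain in Section 5 is the usual one-step value of information, also called the knowledge gradient [3]. The good heuristic in Theorem 6.5 is the stay-with-a-winner rule from bandit problems [9, 1].

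## 3. SOLUTION CONCEPTS

There are $n\ge2$ candidates, $t\ge1$ tests and $q\ge2$ ordered outcomes $0,\dots,q-1$. We write $\top=q-1$. The case $q=2$ is *pass/fail*, with $1$ a pass. An interaction function is an $n\times t$ matrix $g$ of outcomes, with one row per candidate. The set of all such matrices is $\mathcal G$.

A solution concept assigns to each $g$ a set $S(g)$ of candidates, possibly empty. More generally, a *score* $f$ assigns a real number $f_c(g)$ to each candidate $c$. We identify a concept with the score $f_c=\mathbf 1[c\in S]$. The *regret* of $c$ is
$$R_c(g)=\max_{c'}f_{c'}(g)-f_c(g).$$

### 3.1 Two Axioms

**Definition 3.1 (Anonymous, Responsive).** *A score is anonymous if permuting the rows of $g$ permutes the values $f_c(g)$ in the same way. It is responsive if, for all $c\ne c'$, the difference $f_c-f_{c'}$ is nondecreasing in every entry of row $c$.*

No symmetry among tests is assumed. A concept is responsive whenever improving a candidate never removes it from $S$ and never brings a rival into $S$. This is a different property from monotonicity in the sense of [2].

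### 3.2 Examples

The following concepts satisfy both axioms.

- *Maximization over all test cases:* $c\in S$ if its entry is maximal in every column.
- *Maximization of expected utility:* $c\in S$ if its row sum, under fixed positive test weights, is maximal.
- *Maximin:* $c\in S$ if its row minimum is maximal.
- *Pareto nondominance:* $c\in S$ if no row is at least as good on every test and better on some test.

Let $g^*$ be the matrix whose first row is $(\top,\dots,\top)$, whose second row is $(\top,\dots,\top,0)$, and whose other rows are zero. All four concepts have $S(g^*)=\{1\}$. The score $f_c=\min_j g(c,j)$ of [14] also satisfies both axioms and has $f_1(g^*)>f_2(g^*)$.

## 4. WEAK PREFERENCE

A *context* consists of a subset of the candidates and a subset of the tests. Candidate $c$ is *weakly preferred* to $c'$ if each context in which $c'$ is a solution lies strictly inside one in which $c$ is a solution [2]. This defines a directed graph on the candidates.

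In [11, Definition 5.2], the selected candidate is marked in this graph. Absence of a free lunch means that, for any two heuristics and any budget, some bijection of $\mathcal G$ matches their marked graphs up to isomorphism. We call this a *graph matching*.

No candidate is preferred to a solution, because the full context cannot be enlarged. The full context also shows that each solution is preferred to each non-solution. So if $S(g)$ is never empty, the solutions are exactly the candidates to which nothing is preferred. Unequal probabilities of returning a solution then rule out a graph matching.

Maximization over all test cases needs more care, since $S(g)$ can be empty. With two candidates, equal rows and incomparable rows give the same edgeless graph, so the graph does not determine membership in $S$. It does determine
$$u_c(g)=\mathbf 1[S(g)=\{c\}].$$
Indeed, a unique solution is preferred to every rival. Conversely, suppose $c$ is preferred to every rival $c'$. The context consisting of $c'$ and all tests shows that $c$ is at least as good as $c'$ everywhere, so $c\in S$. No rival is in $S$, since $c$ is preferred to it. The score $u$ is also anonymous and responsive.

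## 5. FRAMEWORK

### 5.1 Algorithm Model

Throughout, $g$ is uniform on $\mathcal G$. A *sample* $d$ is a partially observed matrix with $|d|$ observed cells. Its other cells are *free*. A *heuristic* deterministically chooses the next free cell from its earlier observations. Put
$$F_c(d)=E[f_c\mid d],\qquad v(d)=\max_c F_c(d).$$
A candidate attaining $v(d)$ is a *leader*, and the Bayes rule selects a leader. If heuristic $a$ produces the sample $d_B$ after $B$ evaluations, its performance is $V(a,B)=E\,v(d_B)$. This does not depend on how ties are broken. For a concept, it is the probability of returning a solution.

**Definition 5.1 (Free Lunch).** *A score has a free lunch at budget $B\in\{0,\dots,nt\}$ if $V(a,B)\neq V(b,B)$ for some heuristics $a,b$. It has no free lunch if this happens at no budget.*

Note that $V(a,B)$ equals the constant $E\max_c f_c$ minus the expected regret of the selected candidate.

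### 5.2 The Gain of an Evaluation

Let $d^{x,y}$ be $d$ with outcome $y$ placed in the free cell $x$. The *gain* of $x$ is
$$G(d,x)=\frac1q\sum_y v(d^{x,y})-v(d).$$

**Lemma 5.2 (Gain).**

*(i) Let $c$ be any leader of $d$. Then $G(d,x)\ge0$, with equality if and only if $c$ is a leader of $d^{x,y}$ for every $y$.*

*(ii) If two free cells of $d$ have different gains, there is a free lunch at budget $|d|+1$.*

*Proof.* The gain is the average over $y$ of $v(d^{x,y})-F_c(d^{x,y})\ge0$, which gives (i).

For (ii), call the cells $x$ and $x'$. Both heuristics first evaluate the observed cells of $d$. One then evaluates $x$. The other evaluates $x'$ if it has seen exactly $d$, and $x$ otherwise. Their performances differ by $q^{-|d|}(G(d,x)-G(d,x'))$. □

### 5.3 Comparing Candidates

In this subsection the score is anonymous and responsive. Say that $c$ *covers* $c'$ in $d$ if, in each column, either both their cells are free, or $c$ has an observed $\top$, or $c'$ has an observed $0$.

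**Lemma 5.3 (Covering).** *If $c$ covers $c'$ in $d$, then $F_c(d)\ge F_{c'}(d)$.*

*Proof.* Let $J$ be the set of columns in which both cells are free. Every completion $g$ of $d$ has $g(c,j)\ge g(c',j)$ for $j\notin J$. Lower $g(c,j)$ to $g(c',j)$ in these columns. This does not increase $f_c-f_{c'}$.

The distribution of the resulting matrix is invariant under exchanging rows $c$ and $c'$. That exchange negates $f_c-f_{c'}$, so the difference has mean zero after the lowering. □

**Lemma 5.4 (Twins).** *Suppose rows 1 and 2 are identical in $d$, both are leaders, and all gains at $d$ are zero. Then $f_1=f_2$ on every completion of $d$.*

*Proof.* Put $D=f_1-f_2$ and let $x$ be a free cell of row 1. By Lemma 5.2(i), both candidates lead every $d^{x,y}$, so $E[D\mid d^{x,y}]=0$ for all $y$. The change in $D$ when $x$ is raised from $0$ to $\top$ is therefore nonnegative with mean zero, and so vanishes identically. As $D$ is nondecreasing in $x$, it does not depend on $x$ among completions of $d$.

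We may thus overwrite the free entries of row 1 with those of row 2 without changing $D$. The rows are then equal, and anonymity gives $D=0$. □

## 6. ANALYSIS

The common argument is as follows. Covering identifies an evaluation with zero gain. If there is no free lunch, all other evaluations at that sample also have zero gain. Responsiveness turns these equalities of averages into identities for individual matrices.

### 6.1 Arbitrary Outcome Sets

**Theorem 6.1 (Free Lunch Criteria).** *Let $n\ge3$, $t\ge2$, $q\ge2$, and let $f$ be anonymous and responsive.*

*(a) If there is no free lunch at budget $3$, then $R_c(g)=0$ whenever row $c$ contains $\top$.*

*(b) If there is no free lunch at budgets $3$ and $n$, then $R_c(g)=0$ whenever some column is zero outside row $c$.*

*(c) If $f_1(g^*)\ne f_2(g^*)$, there is a free lunch at every budget $3\le B\le nt-2$.*

*Proof.* (a) Fix a column $j$, and let $d$ consist of $\top$ in cells $(1,j)$ and $(2,j)$. Rows 1 and 2 cover every row, both in $d$ and after any outcome at $(3,j)$. Hence $G(d,(3,j))=0$, and Lemma 5.2(ii) makes all gains at $d$ zero. By Lemma 5.4, $f_1=f_2$ whenever both rows have $\top$ in column $j$.

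Now take any $g$ with $g(2,j)=\top$. Raising $g(1,j)$ to $\top$ does not decrease $f_1-f_2$ and makes it zero. So $f_1(g)\le f_2(g)$. Anonymity gives (a).

(b) Let $d$ consist of zeros in cells $(2,j),\dots,(n,j)$. Row 1 covers every row, both in $d$ and after any outcome at $(1,j)$. Since $|d|=n-1$, all gains at $d$ are zero.

Fix $c\ne1$ and a column $k\ne j$. Row 1 remains a leader after $\top$ is observed at $(c,k)$. By (a), however, $f_c\ge f_1$ on every completion of that sample. Hence $f_c=f_1$ on all these completions. For any completion $g$ of $d$, raising $(c,k)$ to $\top$ now shows that $f_c(g)\le f_1(g)$. Anonymity gives (b).

(c) Since $(n-2)t\ge2$, we can write
$$B-1=2k+r,\qquad 1\le k\le t-1,\qquad 0\le r\le (n-2)t-1.$$
Let $d$ reveal $g^*$ on the first $k$ cells of rows 1 and 2, and on $r$ cells of the other rows, leaving $(3,1)$ free. Rows 1 and 2 are identical in $d$. They cover every row, both in $d$ and after any outcome at $(3,1)$, so $G(d,(3,1))=0$.

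If all gains at $d$ were zero, Lemma 5.4 would give $f_1(g^*)=f_2(g^*)$. So some gain is positive, and Lemma 5.2(ii) applies. □

Part (c) applies to every example in Section 3.2.

### 6.2 Pass/Fail Outcomes

**Theorem 6.2 (Classification).** *Let $q=2$, and let $f$ be anonymous and responsive.*

*(i) If $t=1$, there is no free lunch.*

*(ii) If $n=2$, there is no free lunch if and only if $f_1-f_2$ depends only on the number of passes in row 1 minus the number in row 2.*

*(iii) If $n\ge3$ and $t\ge2$, there is no free lunch if and only if there is a function $\psi\ge0$, with $\psi(k)=0$ for $k\ge n-1$, such that for all $c$ and $g$*
$$R_c(g)=\mathbf 1[c\text{ fails every test}]\cdot\psi(\text{number of failures outside row }c).\tag{1}$$

*Proof of (i).* By anonymity, $v(d)$ depends only on the multiset of observed outcomes. Under every heuristic, these outcomes are $B$ independent fair bits.

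*Proof of (ii).* Give cell $x$ the sign $s_x=2g(x)-1$ in row 1 and $s_x=1-2g(x)$ in row 2. Then $h=f_1-f_2$ is a nondecreasing function of $2t$ independent fair signs. Their sum is twice the difference in passes, so the stated condition says that $h$ is symmetric in the signs. With $H(d)=E[h\mid d]$,
$$v(d)=\tfrac12\big(F_1(d)+F_2(d)\big)+\tfrac12|H(d)|.\tag{2}$$

Suppose $h$ is symmetric. Then $H(d_B)$ depends only on the number of observed plus signs, which has the same binomial distribution under every heuristic. The first term of (2) has mean $E[f_1+f_2]/2$. So there is no free lunch.

Conversely, suppose there is no free lunch. By Lemma 5.2(ii), $G(d,x)$ never depends on $x$. Let $d^+$ and $d^-$ extend $d$ by the two signs at $x$. We have $H(d^-)\le H(d)\le H(d^+)$, and $H(d)$ is the average of the outer two. So (2) gives
$$2G(d,x)=\begin{cases}\max\{0,-H(d^-)\}&\text{if }H(d)\ge0,\\ \max\{0,H(d^+)\}&\text{if }H(d)\le0.\end{cases}\tag{3}$$

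Expand $h=\sum_K\hat h(K)\prod_{x\in K}s_x$ over sets $K$ of cells. Then $H(d)$ is the sum of the terms whose cells are all observed. If $\sigma$ exchanges the two cells in each column, anonymity gives
$$\hat h(\sigma K)=(-1)^{|K|+1}\hat h(K).\tag{4}$$

We show by induction that $\hat h(K)$ depends only on $|K|$. This is trivial for size $0$. Assume it for sizes up to $k<2t$. By (4), the coefficients of even size at most $k$ vanish.

Let $L(d)$ be the part of $H(d)$ of degree at most $k$. It depends only on the numbers of plus and minus signs in $d$, and it is negated when all signs are reversed. In particular, it vanishes on *balanced* samples, those with equally many of each sign. Fix a set $K$ of $k$ cells, and note that $H=L$ for samples on $K$.

If $k$ is even, take a balanced sample $d$ on $K$. Then $H(d)=0$, and
$$2G(d,x)=H(d^+)=L(d^+)+(-1)^{k/2}\,\hat h(K\cup\{x\}).$$
Neither $G(d,x)$ nor $L(d^+)$ depends on $x\notin K$, so neither does $\hat h(K\cup\{x\})$.

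If $k$ is odd, take $d$ on $K$ with one more plus than minus, and let $\bar d$ have all signs reversed. Changing one plus of $d$ to a minus turns $H(d)$ into $-H(d)$ and cannot increase it. Hence $H(d)\ge0\ge H(\bar d)$. Both $d^-$ and $\bar d^{\,+}$ are balanced, so
$$H(d^-)=H(\bar d^{\,+})=(-1)^{(k+1)/2}\,\hat h(K\cup\{x\}).$$
By (3), this number equals $2G(\bar d,x)-2G(d,x)$. Again it does not depend on $x$.

Any two sets of size $k+1$ are connected by exchanges of one cell at a time. They therefore have equal coefficients. This completes the induction, and $h$ is symmetric.

*Proof of (iii).* Both sides of the equivalence imply that a candidate with a pass has zero regret. For one side this is Theorem 6.1(a), and for the other it is part of (1). We may therefore assume it.

For a set $Z$ of cells, let $w_c(Z)$ be the sum of $R_c(g)$ over all matrices vanishing on $Z$. Given a heuristic, let $Z$ be the set of $B$ cells it evaluates when every outcome is a failure. Any other sample contains a pass and permits zero regret. The expected regret is therefore
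$$2^{-nt}\min_c w_c(Z).\tag{5}$$
Every set $Z$ arises from some heuristic. So there is no free lunch exactly when $\min_c w_c(Z)$ depends only on $|Z|$.

Suppose this holds, and let $\Omega$ be the set of cells outside row 1. If $Z\subseteq\Omega$, then row 1 covers every row in the all-zero sample on $Z$, so it attains the minimum in (5). Thus $w_1(Z)$ depends only on $|Z|$ for $Z\subseteq\Omega$.

Let $r(Z)$ be the value of $R_1$ on the matrix whose zeros are exactly row 1 and $Z$. Then
$$w_1(Z)=\sum_{Z\subseteq Z'\subseteq\Omega}r(Z').$$
The number of supersets of each size depends only on $|Z|$. Downward induction on $|Z|$ therefore gives $r(Z)=\psi(|Z|)$ for some $\psi\ge0$.

Now take $Z=\{(2,1),\dots,(n,1)\}$. By Theorem 6.1(b), $r$ vanishes on all supersets of $Z$. Hence $\psi(k)=0$ for $k\ge n-1$. Anonymity gives (1) for every row.

Conversely, assume (1). If $Z$ has $k$ cells outside row $c$, then
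$$w_c(Z)=\omega(k):=\sum_{i=k}^{(n-1)t}\binom{(n-1)t-k}{i-k}\psi(i).$$
The function $\omega$ is nonincreasing, because prescribing another zero only removes nonnegative terms from $w_c$. It vanishes for $k\ge n-1$.

If $|Z|=B\le n-1$, some row is disjoint from $Z$, and the minimum in (5) is $\omega(B)$. If $B\ge n$, some row has at least $B(n-1)/n\ge n-1$ cells of $Z$ outside it, and the minimum is $0$. In both cases it depends only on $B$. □

**Corollary 6.3 (The Exceptional Concepts).** *Let $q=2$ and $t\ge2$. Among anonymous, responsive concepts with $S(g)\neq\emptyset$ for all $g$, those with no free lunch are exactly the following.*

- *For $n=2$, the $t+1$ concepts $M_\ell$ with $1\le\ell\le t+1$. Here a candidate is a non-solution exactly when it passes at least $\ell$ fewer tests than its rival.*
- *For $n\ge3$, the $n$ concepts $N_\ell$ with $0\le \ell\le n-1$. Here a candidate is a non-solution exactly when it fails every test and its rivals together have fewer than $\ell$ failures.*

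*Proof.* The listed concepts are distinct, satisfy the hypotheses, and meet the conditions of Theorem 6.2. We show that there are no others.

For $n=2$, the function $f_1-f_2$ determines the nonempty set $S$. It is an odd, nondecreasing function of the difference in passes, with values in $\{-1,0,1\}$. This gives some $M_\ell$.

For $n\ge3$ we have $R_c=\mathbf 1[c\notin S]$, so $\psi$ takes values in $\{0,1\}$. For $1\le k\le n-2$, let row 1 fail every test, let each of rows $2,\dots,k+1$ fail once, and let all other entries be passes. Repairing the failure in row 2 changes $f_2-f_1$ from $\psi(k)$ to $\psi(k-1)$. Responsiveness makes $\psi$ nonincreasing, which gives some $N_\ell$. □

Under $N_\ell$, any $n-1$ evaluations identify a solution with certainty, since $\omega(n-1)=0$.

The concept $M_1$ is maximization of expected utility with two candidates and equally weighted pass/fail tests. It has no free lunch even in the graph sense of [11]. Its marked graph records only whether the selected candidate wins, ties or loses. The number of ties is fixed, and by Theorem 6.2 so is the number of losses. A graph matching therefore always exists.

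### 6.3 Maximization Over All Test Cases

For this concept, let $\pi_{cj}(d)$ be the conditional probability that $g(c,j)$ is maximal in its column. The columns are independent given $d$, so $F_c(d)=\prod_j\pi_{cj}(d)$.

**Theorem 6.4 (All Budgets).** *Let $n\ge3$, $t\ge2$ and $q\ge2$. Maximization over all test cases has a free lunch at budget $B$ if and only if $2\le B\le nt-2$, or $B=nt-1$ and $q\ge3$.*

*Moreover, for each $3\le B\le nt-2$ there are two heuristics with no graph matching under the Bayes rule, for any tie-breaking that is a function of the sample.*

*Proof.* Budgets $0$ and $nt$ are trivial, and at budget $1$ all cells are equivalent by symmetry. Theorem 6.1(c) covers $3\le B\le nt-2$.

*Budget 2.* Let $d$ consist of $\top$ at $(1,1)$. By covering, row 1 leads and $G(d,(2,1))=0$. After a zero at $(1,2)$, the first two factors of $F_1$ have product $q^{-(n-1)}\le q^{-2}$. Those of $F_2$ have product greater than $q^{-2}$. The remaining factors agree, so row 1 loses the lead and $G(d,(1,2))>0$.

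*Budget $nt-1$, with $q\ge3$.* Obtain $d$ from $g^*$ by setting $(2,t)$ to $1$ and freeing $(1,t)$ and $(3,1)$. Only rows 1 and 2 can be solutions, and $(3,1)$ does not affect whether they are. Its gain is zero. Outcome $\top$ at $(1,t)$ gives $S=\{1\}$, while outcome $0$ gives $S=\{2\}$. Its gain is positive.

*Budget $nt-1$, with $q=2$.* Let $(c,j)$ be the one unobserved cell, and let $g^0,g^1$ be the two completions. We claim that if both have a solution, they have a common one. If column $j$ of $g^0$ contains a pass, every solution of $g^0$ passes test $j$ and remains a solution in $g^1$. Otherwise the only possible solution of $g^1$ is $c$, which is then also a solution of $g^0$. Thus every heuristic has zero regret.

*Graph matchings.* Take $d$ from the proof of Theorem 6.1(c). As in Lemma 5.2(ii), let $a$ and $b$ agree except at $d$, where $a$ evaluates $(3,1)$ and $b$ evaluates $x=(1,t)$. Write $U_c(d)=E[u_c\mid d]$. By Section 4, it suffices to show that, given $d$, heuristic $b$ returns a unique solution more often than $a$.

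Row 1 covers every row after the evaluation made by $a$. By Lemma 5.3 applied to $u$, the conditional probability for $a$ is at most $U_1(d)$.

Now consider $d^{x,y}$. For $c\ge3$ we have $\pi_{cj}\le\pi_{2j}$ for all $j$, strictly for $j=1$, and every $\pi_{2j}$ is positive. So the Bayes rule selects row 1 or row 2. Their factors agree outside column $t$. In column $t$, the difference $\pi_{1t}-\pi_{2t}$ is strictly increasing in $y$, negative at $0$ and positive at $\top$. The rule therefore selects row 2 exactly when $y<\theta$, for some $1\le\theta\le\top$. The conditional probability for $b$ is
$$U_1(d)+\frac1q\sum_{y<\theta}\delta(y),\qquad \delta(y)=U_2(d^{x,y})-U_1(d^{x,y}).$$

The sequence $\delta$ is nonincreasing by responsiveness and has sum zero by anonymity. It is not constant, since lowering cell $x$ of $g^*$ to $0$ changes $u_2-u_1$ from $-1$ to $0$. Its nonempty proper initial sums are therefore positive. □

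### 6.4 The Size of the Free Lunch

**Theorem 6.5 (Best and Worst Heuristics).** *Fix $q\ge2$ and put $p=1/q$. For maximization over all test cases with $n=t=m\to\infty$,*
$$\max_a V(a,B)=(1+o(1))\,p^m\min\{m,\;1+(1-p)B\}\qquad(0\le B\le m^2),$$
$$\min_a V(a,B)=(2-p+o(1))\,p^m\qquad(1\le B\le m).$$
*Both estimates are uniform in $B$.*

*Proof.* Call a row *perfect* if all its entries are $\top$. A perfect row is a solution. A given row is a solution with probability $p^m(1+\varepsilon)^m$, where
$$\varepsilon=\sum_{i=1}^{q-1}(i/q)^{m-1}\le q(1-p)^{m-1}.$$
So an imperfect solution exists with probability at most $mp^m((1+\varepsilon)^m-1)=o(p^m)$.

Let $W(a,B)$ be the largest probability of returning a perfect row, over all selection functions used with $a$. Then $V(a,B)=W(a,B)+o(p^m)$ uniformly in $a$ and $B$. It suffices to study $W$.

*Upper bound.* Put $\lambda_c=q^k$ if row $c$ has $k\ge0$ observed entries and all are $\top$, and $\lambda_c=0$ otherwise. Then $W=p^mE\max_c\lambda_c$. The quantity
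$$\Psi=1+\sum_c\max\{\lambda_c-1,0\}$$
starts at $1$ and is at least $\max_c\lambda_c$. An evaluation in a row with $\lambda_c=0$ leaves $\Psi$ unchanged. In any other row, the expected change is
$$p(q\lambda_c-1)-(\lambda_c-1)=1-p.$$
Hence $W\le p^m(1+(1-p)B)$. The union bound also gives $W\le mp^m$.

*A matching heuristic.* Work through the rows in order, leaving a row at its first outcome below $\top$. Return the first row not found imperfect, if there is one. Spend any leftover evaluations arbitrarily.

Extend each row to an infinite independent sequence, and let $\tau_i$ be the position of the first outcome below $\top$ in row $i$. Row $i$ is returned and perfect if
$$\tau_1,\dots,\tau_{i-1}\le m,\qquad \tau_1+\dots+\tau_{i-1}\le B,\qquad \tau_i>m.$$
The middle event has probability $P(X\ge i-1)$, where $X$ is binomial with parameters $B$ and $1-p$. The first fails with probability at most $mp^m$. The last is independent of both and has probability $p^m$. Summing over $i$ gives
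$$W\ge p^m\big(E\min\{m,1+X\}-m^2p^m\big).$$

For $B<m$, the expectation is exactly $1+(1-p)B$. For $m\le B\le4m$, it differs from $\min\{m,1+EX\}\ge m/2$ by at most $E|X-EX|\le\sqrt m$. For $B>4m$, it is at least its value at $B=4m$, which is at least $m-\sqrt m$. This proves the first estimate.

*The worst heuristic.* With any heuristic, we may select the first evaluated row if the first outcome is $\top$, and a fixed different row otherwise. Hence $W\ge(2-p)p^m$.

For equality, continue in the same column after an initial $\top$, and in the same row after any other initial outcome. This is possible for $B\le m$. It leaves $\max_c\lambda_c$ equal to $q$ in the first case and $1$ in the second. □

Consider the setting of [11], where $q=2$ and $B=m$. Evaluating one full column and evaluating one full row both give $W=(2+o(1))2^{-m}$, so their performance ratio tends to $1$. By Theorem 6.5, the ratio of the best heuristic to the worst is $(1/3+o(1))m$.

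Linear growth is the most that any anonymous concept allows. For every heuristic, $P(1\in S)\le V(a,B)\le nP(1\in S)$, so no performance ratio exceeds $n$.

## 7. CONCLUSIONS & FUTURE WORK

For anonymous, responsive scores with pass/fail outcomes, we have decided exactly when heuristics differ in average Bayes performance. With at least three candidates and two tests, they always do unless the regret has the degenerate form (1). For maximization over all test cases in that range, we have also found the budgets at which they differ, and the asymptotically best performance on square instances.

For more than two outcomes, Theorem 6.1 is not a full classification, and new exceptions occur. Take $q=3$, and let $c$ be a non-solution exactly when row $c$ is at most $1$ everywhere, all other rows are at least $1$ everywhere, and $g$ is not constant. This concept is anonymous and responsive. Any observed $0$ or $2$ identifies a solution. After $B$ observed ones, each candidate is a non-solution in exactly $2^{nt-B}-1$ completions. So there is no free lunch, although no budget below $nt$ guarantees success.

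Classifying the exceptions for $q\ge3$ remains open. So does extending the results to non-responsive concepts, or to solutions that are sets or mixtures of candidates.
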